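# Limits on the Simulation Time Saved by Reachability Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fejlek and Ratschan speed up controller synthesis from demonstrations by stopping each test simulation once a learned certificate has decreased. In this paper, we determine how much time such a test can save for smooth autonomous closed loops that have bounded derivatives and reach the goal robustly within time $T$. For polynomial certificates of degree $d$ evaluated at a fixed time step, the best mean simulation length is of order $T/\log d$ in the worst case, for $T^C\le d\le\exp(T/\log T)$ and dimension at least eight. The worst case resonates with the step: for any given system and most steps, a random polynomial of degree $T^C$ achieves $O(\log T)$. These savings disappear at a prescribed confidence level. If faulty systems may have arbitrarily large derivatives, every simulation-based test that never rejects the given system needs asymptotically as much total time as full simulation.

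## 1 Introduction

In this paper, we determine how far a certificate can shorten the simulations that test whether a system reaches a goal set. The question comes from the synthesis algorithm of Fejlek and Ratschan [1]. It samples an initial state, simulates the current controller, and stops as soon as a learned polynomial has decreased sufficiently. In their experiments this saves between 50% and 95% of the simulation time. They expect more expressive certificates to save more, but give no bound in either direction.

We study the weakest form of their test, which stops at the first decrease of any size. The systems are smooth autonomous closed loops with bounded derivatives that reach the goal robustly within time $T$. Lower bounds for this test carry over to the simulations in [1]. Upper bounds concern the weak test only.

Our main result is that the worst-case speed-up is logarithmic in the degree $d$ when, as in [1], the certificate is evaluated at a fixed time step. In every dimension from eight on, we construct systems for which all certificates have mean simulation length at least of order $T/\log(dT)$, for $d\le\exp(T/\log T)$. A random polynomial, drawn without any learning, matches this bound once $d\ge T^C$. For $d\le T^c$ the worst-case saving is asymptotically one half, already in the plane.

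We then examine two changes to the test. Choosing the step generically helps exponentially: for each system and most steps, degree $T^C$ gives mean length $O(\log T)$. Requiring a prescribed confidence level removes the gain. To detect every smooth system that fails from a fraction $\varepsilon$ of the initial states, without ever rejecting the given system, a test needs as much total time as full simulation, up to a factor tending to one as $\varepsilon\to0$.

Section 2 fixes the class of systems and discusses earlier work. Section 3 defines the test. Section 4 treats a fixed step, Section 5 a generic step, and Section 6 prescribed reliability. Section 7 concludes. The proofs are in the appendix.

## 2 Problem Statement and Related Work

Consider a closed loop system
$$\dot x=f(x),\qquad x\in\mathbb R^n,\quad n\ge2,$$
with flow $\Phi_t$. Let $G\subset I$ be compact sets of goal states and initial states, where $I\setminus G$ has positive volume. Fix an integer $k\ge2$ and numbers $\Lambda>0$ and $\rho\in(0,1]$. Let $W$ be the open $\rho$-neighbourhood of $I\setminus G$.

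**Definition 1.** The class $\mathcal F_T$ consists of the smooth vector fields $f$ on $\mathbb R^n$ with the following properties.

- **(I)** The field and its derivatives up to order $k$ are bounded in norm by $\Lambda$.
- **(II)** The set $I$ is forward invariant.
- **(III)** No trajectory stays in $W$ throughout $[0,T]$.

Assumption (III) is what we mean by reaching the goal robustly. It plays the role of the requirement in [1] that demonstrations of length $T$ exist on an open set around the initial states.

Let $\tau(x)$ be the first time at which $\Phi_t(x)\in G$. By (II) and (III), $\tau\le T$ on $I$. Let $\mu$ be the uniform distribution on $I\setminus G$. The mean length of a full simulation is
$$\ell_{\rm full}=\int\tau\,d\mu .$$
We ask how much of it a certificate of given complexity can save.

The upper bounds hold for arbitrary $I$ and $G$. The examples use the *standard sets*
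$$G=[-1,2]^{n-1}\times[1,3],\qquad I=[0,1]^n\cup G,\qquad \rho=1,$$
for which $\mu$ is uniform on the unit cube. The letters $c$ and $C$ denote positive constants that depend only on $n,k,\Lambda,\rho,I,G$. They may change between occurrences, and "large $T$" means larger than such a constant.

We now turn to earlier work. LQR-trees verify each trajectory either by a funnel [2] or by full simulations [3]. The certificate of [1] replaces these by a decrease condition over a finite time, in the tradition of Aeyels and Peuteman [4]. Recurrent Lyapunov functions [5] also let this time depend on the state. The analysis in [5] bounds the number of trajectories needed for verification, whereas we bound their mean length.

The degree of Lyapunov functions has been bounded from above by Peet and Papachristodoulou [6]. Zhao, Zhao and Gan [7] prove exponential lower bounds for polynomial vector fields of fixed dimension and degree. Like them, we use that a polynomial cannot oscillate often along a line. Their bounds concern functions that must decrease everywhere. They do not bound the mean simulation length, which tolerates states where the decrease comes late or never.

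Limits of sampling are known for estimating reachable sets [8] and for checking certificates of unknown Markov decision processes [9]. Our bound on total time applies to each individual system and has the sharp leading constant. It lets the test know the correct system in advance, as in randomized certificate complexity [10].

Several of our tools are borrowed. Magnifying a small perturbation by conjugation is familiar from Anosov and Katok [11]. Lemma 1 uses the right-inverse approach to finite-time shadowing [12]. Random orderings of states are used in cycle detection [13], and randomization against resonance is used in hybrid Monte Carlo [14].

## 3 The Descent Test

Algorithm 1 describes a single simulation.

> **Algorithm 1. Descent Test**
>
> **Input:** a continuous function $L$ (the *certificate*), a step $h>0$, and a state $x$.
>
> 1. Simulate the system from $x$.
> 2. Stop when the trajectory enters $G$, or at the first time $t\in\{h,2h,\dots\}$ with $L(\Phi_t(x))<L(x)$, whichever comes first.

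If $I$ is invariant and the test stops from every state of $I$, then every trajectory from $I$ comes arbitrarily close to $G$. To see this, apply the test to a minimizer of $L$ on the closure of the trajectory. For $f\in\mathcal F_T$ the test always stops, so certificates differ only in cost.

**Definition 2.** Let $\tau_{L,h}(x)$ be the time at which Algorithm 1 stops. The *mean simulation length* is
$$\ell_h(L)=\int\tau_{L,h}\,d\mu .$$

Our lower bounds cover more than polynomials.

**Definition 3.** A continuous function has *order $d$* if its restriction to every line is piecewise polynomial, with at most $d$ pieces, each of degree at most $d$.

Polynomials of degree at most $d$ have order $d$. A ReLU network with $l$ layers of width $m$ has order $(2m)^l$ [15].

To transfer a lower bound to [1], take the plant $F(x,u)=f(x)$, or any plant whose input has no effect along the slow trajectories in our examples. Tracking then follows these trajectories, whatever the demonstrations are. The test in [1] succeeds on reaching $G$, or when $L$ has fallen by a fixed fraction of its strictly positive decrease along a demonstration. With the equidistant test instants used in their implementation, the simulation from $x$ therefore lasts at least $\tau_{L,h}(x)$.

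The upper bounds do not transfer in this way. Their certificates need not decrease along demonstrations, and their closed loops do not switch.

## 4 Tests with a Fixed Step

We take the step as the unit of time, so that $h=1$. This only changes $\Lambda$ and rescales $T$.

### 4.1 The Lower Bound

The example consists of a clock, a chaotic component and a slowly drifting coordinate. In each period of the clock, a chaotic flow runs forward and then exactly backward. The period $P$ is an integer of order $\log(dT)$, so the test keeps seeing the same $P$ states, apart from the drift.

The direction of the drift alternates on a scale too fine for the certificate. Hence a fraction of order $1/P$ of the samples start at the lowest of their $P$ states and drift uphill.

The difficulty is that every trajectory must still reach the goal within time $T$, although the drift is exponentially slow in $P$ and the derivatives are bounded. The chaotic flow solves this by magnifying an exponentially small push. It also preserves volume, which keeps the slow states likely to be sampled.

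**Proposition 1.** *Let $n\ge8$ and take the standard sets. For large $T$ and every integer $1\le d\le\exp(T/\log T)$, there is $f\in\mathcal F_T$ such that every certificate $L$ of order $d$ satisfies*
$$\ell_1(L)\ge \frac{cT}{\log(dT)} .$$

### 4.2 Random Certificates

The logarithm cannot be improved, because a trajectory cannot return extremely close to its start after a short time.

**Lemma 1.** *There is a constant $C_1\ge1$ such that, for large $T$, all $f\in\mathcal F_T$, all $x\in I$ and all $1\le P<\tau(x)$,*
$$\|\Phi_P(x)-x\|\ge (Te^P)^{-C_1}.$$

A polynomial of degree $d\ge T^C$ can therefore tell apart the first $c\log d$ states that the test sees. It suffices to put these in random order.

**Lemma 2.** *For large $T$ and every $\delta\in(0,1]$ there is a random polynomial $L$ of degree at most $CT^4/\delta$ with the following property. If $j\le T$ and $x_0,\dots,x_j\in I$ have mutual distances greater than $2\delta$, then*
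$$\Pr\big[L(x_i)\ge L(x_0)\text{ for all }i\big]\le\frac2{j+1}.$$

**Proposition 2.** *For large $T$ and $T^C\le d\le\exp(T/\log T)$ there is a random polynomial $L$ of degree at most $d$, whose distribution does not depend on $f$, such that every $f\in\mathcal F_T$ satisfies*
$$\mathbb E\,\ell_1(L)\le C\Big(\log\log d+\frac{\ell_{\rm full}}{\log d}\Big).$$

In this range $\log\log d\le T/\log d$ and $\log(dT)\le C\log d$. The two propositions thus match.

**Corollary 1.** *Let $n\ge8$ and take the standard sets. For large $T$ and $T^C\le d\le\exp(T/\log T)$,*
$$\frac{cT}{\log d}\ \le\ \sup_{f\in\mathcal F_T}\ \inf_{\deg L\le d}\ \ell_1(L)\ \le\ \frac{CT}{\log d}.$$

In the worst case, learning the certificate gains only a constant factor over drawing it at random.

### 4.3 Certificates of Low Degree

The experiments in [1] use degrees two and four. For small degrees, the worst-case saving can be determined with its constant.

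**Proposition 3.**

1. *For every $f\in\mathcal F_T$ and $h>0$, some linear $L$ satisfies $\ell_h(L)\le(\ell_{\rm full}+h)/2$.*
2. *Let $n\ge2$, take the standard sets, and fix $\varepsilon>0$. For $T$ large in terms of $\varepsilon$, there is $f\in\mathcal F_T$ with $\ell_{\rm full}\ge T/10$ such that*
$$\ell_h(L)\ge(1/2-\varepsilon)\,\ell_{\rm full}$$
*for every $h>0$ and every $L$ of order $d\le T^{1/(3k)}$.*

## 5 Tests with a Generic Step

The system in Proposition 1 is tuned to the step. No system can be tuned to many steps at once.

**Proposition 4.** *For large $T$ there is a random polynomial $L$ of degree at most $T^C$, whose distribution does not depend on $f$, with the following property. For every $f\in\mathcal F_T$ and all $h\in[1,2]$ outside a set of measure at most $1/T$,*
$$\mathbb E\,\ell_h(L)\le C\log T .$$

For comparison, Proposition 1 shows that a mean length of $\sqrt T$ can require degree $\exp(c\sqrt T)$ when the step is fixed before the system.

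## 6 Tests with a Prescribed Reliability

Proposition 4 makes simulations short with a certificate that knows nothing about the system. This suggests that a short simulation also provides less evidence. We now make this precise.

**Definition 4.** A *simulation test* is a randomized procedure that accesses a smooth vector field only through trajectories. It chooses a starting state, observes the trajectory, and stops at a time that may depend on what it has seen. After finitely many such simulations, chosen adaptively, it accepts or rejects.

For $\varepsilon,\alpha\in(0,1)$, the test is *$(\varepsilon,\alpha)$-reliable for $f$* if:

- it accepts $f$ with probability one;
- it accepts with probability at most $\alpha$ every smooth bounded field for which a set of $\mu$-measure at least $\varepsilon$ never reaches $G$.

The test may be designed for $f$ and may contain certificates of any size. No bound is assumed on the derivatives of the faulty fields. The stopping rule of [1], which counts successful simulations, uses no such bound either.

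Running $\lceil\log(1/\alpha)/\varepsilon\rceil$ full simulations from $\mu$, and rejecting if one exceeds time $T$, is reliable. Its expected total time on $f$ is $\lceil\log(1/\alpha)/\varepsilon\rceil\,\ell_{\rm full}$.

**Proposition 5.** *Let $f\in\mathcal F_T$. Every simulation test that is $(\varepsilon,\alpha)$-reliable for $f$ has expected total simulation time on $f$ at least*
$$\Big(\frac{\ell_{\rm full}}{\varepsilon}-T\Big)\log\frac1\alpha .$$

Full simulation is thus optimal for each system, up to a factor tending to one as $\varepsilon\to0$. A certificate that divides the mean length by $K$ needs asymptotically at least $K$ times as many samples for the same guarantee.

This does not contradict the experiments in [1], which compare equal numbers of successful simulations and claim no confidence level. Nor does it restrict verification that uses the equations or known derivative bounds.

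## 7 Conclusion

We have bounded the savings of certificate-based testing for smooth autonomous closed loops in $\mathcal F_T$. With a fixed step and dimension at least eight, the worst-case speed-up is of order $\log d$ in the range of Corollary 1. A generic step gives mean length $O(\log T)$ at polynomial degree. At prescribed reliability against all smooth faults, certificates give no asymptotic saving.

We have not determined the transition between Proposition 3 and Corollary 1. It also remains open whether Proposition 1 holds in lower dimensions, or for polynomial vector fields of fixed degree.

## A Proof of Proposition 1

The proof has five parts. The first two construct the system, and the third shows that it lies in $\mathcal F_T$. The last two find the slow samples. We take $n=8$, since further coordinates can be kept constant in time.

**1. Fixed ingredients.** Let $X$ be the unit tangent bundle of a closed oriented surface of curvature $-1$. Let $Z$ and $H$ generate the geodesic flow $Z_t$ and the stable horocycle flow $H_t$. We use three classical facts:

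- $Z_t$ preserves a smooth volume;
- $DZ_t\,H=e^{-t}H\circ Z_t$;
- every forward orbit of $H_t$ is dense [16].

Fix nonempty open sets $U,U_0\subset X$ with disjoint closures. For small $\eta>0$, the set of $q$ with $H_t(q)\in U$ for all $t\in[0,\eta]$ is open and nonempty. By density and compactness, every forward orbit meets it within a uniformly bounded time. Hence there is $j_0$ such that
$$\text{for every }q\in X,\quad H_{j\eta}(q)\in U\ \text{ for some integer }0\le j\le j_0. \tag{1}$$

Every closed orientable three-manifold embeds smoothly in $\mathbb R^5$ [17]. The normal bundle of a closed orientable submanifold of codimension two in Euclidean space is trivial. So $X\times B$ embeds in an open half-space of $\mathbb R^5$, where $B$ is the open unit disc.

Rotate this half-space about its boundary in $\mathbb R^6$, then rescale and translate. We obtain an open subset of $(0,1)^6$, the *tube*, with coordinates
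$$(q,v,\phi)\in X\times B\times\mathbb R/\mathbb Z .$$
We write states as $x=(z,\xi,y)\in\mathbb R^6\times\mathbb R\times\mathbb R$.

Fix the following smooth functions. All take values in $[0,1]$, except that $\sigma$ takes values in $[-1,1]$.

- $a(\phi)$ is $0$ on $[0,1/2]$ and $1$ on $[0.7,0.8]$.
- $\chi(z)$ is $1$ on $\{|v|\le1/2\}$ and $0$ outside $\{|v|<3/4\}$.
- $\beta(z)$ is $1$ outside $\{|v|<1/2\}$, and also where $q\in U$ and $\phi\in[1/8,3/8]$. It is $0$ where $|v|\le1/4$ and either $q\in U_0$ or $\phi\in[1/2,1]$.
- $\chi_0(y)$ is $1$ for $y\le2$ and $0$ for $y\ge3$.
- $\sigma$ has period $1$ and $\sigma(0)=0$. It is $1$ on $[0.1,0.4]$ and $-1$ on $[0.6,0.9]$.
- $b$ has period $1/2$. It is $1$ on $[0.2,0.3]$ and $0$ on $[-0.15,0.15]$.

**2. The system.** Let $\kappa>0$ be a small constant, and put
$$S=T/4,\qquad M=\lceil dT\rceil^3,\qquad N=M^{k+1},\qquad \nu=\frac1{SN},$$
$$P=\big\lceil (k+1)^2\kappa^{-1}\log M\big\rceil,\qquad w(\xi)=1-b(M\xi)\,b(N\xi).$$
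Then $P\le C\log(dT)$, so $P=o(T)$ uniformly over the permitted $d$. Define $\epsilon$ by
$$\kappa\epsilon P\int_0^1 a(\phi)\,e^{\kappa Pa(\phi)}\,d\phi=\eta. \tag{2}$$
The system is
$$
\begin{aligned}
\dot\phi&=\chi(z)/P,\qquad \dot v=0,\\
\dot q&=\kappa\chi(z)\big[a'(\phi)Z(q)+\epsilon\,a(\phi)\,w(\xi)H(q)\big],\\
\dot\xi&=\nu\,\sigma(M\xi),\\
\dot y&=\kappa\,\beta(z)\,\chi_0(y),
\end{aligned}
$$
with $\dot z=0$ outside the tube.

Since $a=1$ on an interval, (2) gives $\epsilon\le Ce^{-\kappa P}\le CM^{-(k+1)^2}$. The derivatives of $w$ up to order $k$ are at most $CM^{k(k+1)}$. Thus, for large $T$, the function $\epsilon w$ and these derivatives are bounded by $1$.

Moreover, $1/P$ and $\nu M^k$ tend to zero, and all other ingredients are fixed. So (I) holds if we first choose $\kappa$ small and then $T$ large.

The field $\dot z$ has compact support in $(0,1)^6$, and $\dot\xi$ vanishes at integer $\xi$. The coordinate $y$ is nondecreasing and cannot pass $3$. This gives (II).

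On $\{|v|\le1/2\}$, introduce $\hat q$ by $q=Z_{\kappa Pa(\phi)}(\hat q)$. The relation between $Z_t$ and $H$ turns the equation for $q$ into
$$\dot{\hat q}=\kappa\epsilon\,a(\phi)\,e^{\kappa Pa(\phi)}\,w(\xi)\,H(\hat q). \tag{3}$$
During the first half of each clock period, $q=\hat q$ is constant. While $w=0$, the point $\hat q$ does not move. Over a full period with $w=1$, it moves to $H_\eta(\hat q)$, by (2).

**3. Every trajectory leaves $W$.** Since $W\subset\{-1<y<2\}$, it suffices to show that a trajectory starting with $y>-1$ reaches $y\ge2$ by time $T$. Outside $\{|v|<1/2\}$ we have $\beta=1$ at all times, so this takes at most $3/\kappa$. Assume from now on that $|v|<1/2$.

We claim that $[0,2S]$ contains an interval of length $0.3S$ on which $w=1$. There are two cases.

- Suppose $|\sigma(M\xi)|<1$ at some time in $[0,2S]$. At that time, $M\xi$ is within $0.1$ of $\frac12\mathbb Z$. It moves by at most $2M/N<0.05$ during $[0,2S]$, so $b(M\xi)=0$ throughout.
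- Otherwise $N\xi$ moves at constant speed $1/S$ through an interval of length $2$. It then crosses a whole interval of length $0.3$ on which $b$ vanishes.

This proves the claim. For large $T$, the interval found contains $j_0+1$ consecutive full clock periods. By (1) and (3), we have $q\in U$ during the first half of one of them.

In that period $\beta=1$ for a time $P/4$. Since $\kappa P/4\ge3$ for large $T$, the coordinate $y$ reaches $2$. This proves (III), and so $f\in\mathcal F_T$.

**4. Slow trajectories.** Let
$$\Omega=\{z:\ \hat q\in U_0,\ |v|\le1/4\}.$$
Then $\beta=0$ on $\Omega$. Indeed, either $\phi\in[1/2,1]$, or $q=\hat q\in U_0$.

Define $R:\Omega\to\Omega$ by $(\hat q,v,\phi)\mapsto(\hat q,v,\phi+1/P)$. Then $R^P$ is the identity.

Let $m$ be the product of the invariant volume on $X$ with Lebesgue measure in $v$ and $\phi$. The change from $q$ to $\hat q$ preserves $m$. Hence $R$ preserves $m$, and $m(\Omega)$ is a positive constant. On the fixed compact set $\{|v|\le1/4\}$, Lebesgue measure in $z$ is at least $c\,m$.

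Divide $[0,1]$ into $M$ equal *cells*. In a cell $J$, define two subsets by conditions on fractional parts:
$$
\begin{aligned}
J_+&=\{\xi\in J:\ \{M\xi\}\in[0.22,0.28],\ \{N\xi\}\in[0.20,0.25]\},\\
J_-&=\{\xi\in J:\ \{M\xi\}\in[0.72,0.78],\ \{N\xi\}\in[0.25,0.30]\}.
\end{aligned}
$$
Each has measure at least $c/M$.

Start from $z\in\Omega$, $\xi\in J_\pm$ and $y\in[0,1)$. Up to time $S/20$, the quantity $N\xi$ moves by at most $0.05$, and $M\xi$ by at most $0.05M/N$. So $\xi$ stays in $J$, with $w=0$ and $\dot\xi=\pm\nu$. Hence $z$ stays in $\Omega$, the coordinate $y$ is constant, and $G$ is not reached. In particular,
$$\Phi_j(z,\xi,y)=(R^jz,\ \xi\pm j\nu,\ y)\qquad\text{for integers }0\le j\le S/20. \tag{4}$$

**5. Counting slow samples.** Let $L$ have order $d$, and let $E=\{x:\tau_{L,1}(x)\ge S/20\}$. Fix $z\in\Omega$ and $y\in[0,1)$, and put
$$p_i(\xi)=L(R^iz,\xi,y),\qquad i\in\mathbb Z/P\mathbb Z .$$

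Call a cell *regular* if its interior contains no breakpoint of any $p_i$, and no isolated zero of any $p_i'$ or $p_i-p_j$. There are at most $3P^2d^2\le M/2$ such points, so at least half of the cells are regular.

On a regular cell $J$, each $p_i$ is monotone and the functions $p_i$ are totally ordered. Let $p_i$ be a lowest one. Choose the sign $+$ if it is nondecreasing, and $-$ otherwise. For $\xi\in J_\pm$ and $j\le S/20$, equation (4) gives
$$L\big(\Phi_j(R^iz,\xi,y)\big)=p_{i+j}(\xi\pm j\nu)\ \ge\ p_i(\xi\pm j\nu)\ \ge\ p_i(\xi).$$
Thus $(R^iz,\xi,y)\in E$ for all $\xi\in J_\pm$. Summing over the regular cells,
$$\sum_{i=0}^{P-1}\operatorname{Leb}\{\xi\in[0,1]:(R^iz,\xi,y)\in E\}\ge c .$$

Integrate over $y$, and over $z\in\Omega$ with respect to $m$. Since $R$ preserves $m$, all $P$ terms have the same integral. Therefore $\mu(E)\ge c/P$, and
$$\ell_1(L)\ge\frac S{20}\,\mu(E)\ge\frac{cT}{\log(dT)}.\qquad\square$$

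## B Proof of Lemma 1

We show that a close return would produce a true trajectory violating (III). Put
$$K=e^{\Lambda P},\qquad J=\lceil T\rceil,\qquad \Gamma=(1+JK)^n,\qquad A=D\Phi_P(x).$$
The variational equations and (I) give $\|D\Phi_t\|\le K$ and $\|D^2\Phi_t\|\le K^2$ for $0\le t\le P$.

**1. The linear problem.** There is a linear map $\mathcal S$ that assigns to each real sequence $(w_j)_{0\le j<J}$ a real solution $(e_j)_{0\le j\le J}$ of
$$e_{j+1}=Ae_j+w_j,\qquad\text{with}\qquad\max_j\|e_j\|\le\Gamma\max_j\|w_j\| .$$

To construct it, bring $A$ to upper triangular form by a unitary transformation, and solve for the coordinates from last to first. If the diagonal entry has modulus at most one, solve forward from the value $0$ at $j=0$. Otherwise solve backward from the value $0$ at $j=J$. In both cases the scalar solution is at most $J$ times the maximum of its forcing.

Let $m_i$ be the maximum modulus of coordinate $i$, and let $\bar w=\max_j\|w_j\|$. The entries of the triangular matrix have modulus at most $K$, so
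$$m_i\le J\Big(\bar w+K\sum_{l>i}m_l\Big).$$
Induction gives $\bar w+K\sum_i m_i\le\Gamma\bar w$. Transforming back and taking real parts yields $\mathcal S$.

**2. The nonlinear problem.** Let $s=\|\Phi_P(x)-x\|$, and suppose that $s\le\rho/(4\Gamma^2K^2)$. Put $r=2\Gamma s$ and
$$Q(e)=\Phi_P(x+e)-x-Ae .$$
On the ball $\|e\|\le r$, we have $\|Q(e)\|\le s+K^2r^2$, and $Q$ has Lipschitz constant at most $K^2r$.

Since $\Gamma K^2r\le1/2$, the map $(e_j)\mapsto\mathcal S\big((Q(e_j))_j\big)$ is a contraction of the set of sequences bounded by $r$ into itself. Its fixed point satisfies
$$\Phi_P(x+e_j)=x+e_{j+1}\qquad(0\le j<J).$$

So, up to time $JP\ge T$, the trajectory from $x+e_0$ stays within $Kr<\rho$ of the arc $\{\Phi_t(x):0\le t\le P\}$. This arc lies in $I\setminus G$, which contradicts (III). Hence
$$s>\frac{\rho}{4\Gamma^2K^2}\ge(Te^P)^{-C_1}$$
for a suitable constant $C_1$. $\square$

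## C Proof of Lemma 2

Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^n$ with an expected number $\lambda=3\log T$ of points in a ball of radius $\delta$. Put
$$V(x)=\min\{\delta,\operatorname{dist}(x,\Pi)\}.$$
This function is $1$-Lipschitz. Its values at points with mutual distances greater than $2\delta$ are independent and identically distributed.

For $0\le r<\delta$ we have $\Pr[V(x)>r]=\exp(-\lambda(r/\delta)^n)$. So the distribution of $V(x)$ has an atom of mass $T^{-3}$ at $\delta$, and otherwise a density of at most $n\lambda/\delta$.

By Jackson's theorem [18], every $1$-Lipschitz function on a fixed ball is uniformly within $C/d$ of a polynomial of degree at most $d$. We may therefore choose $L$ of degree at most $CT^4/\delta$ with $|L-V|\le\delta T^{-4}$ on $I$.

Suppose $L(x_i)\ge L(x_0)$ for all $i$. Then one of the following holds.

- The value $V(x_0)$ is the strict minimum of the $j+1$ values. By symmetry, this has probability at most $1/(j+1)$.
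- Some $i\ge1$ satisfies $|V(x_i)-V(x_0)|\le2\delta T^{-4}$. This has probability at most $T(T^{-3}+4n\lambda T^{-4})$, which is at most $1/(j+1)$ for large $T$.

Adding the two bounds proves the lemma. $\square$

## D Proof of Proposition 2

Put
$$m=\Big\lfloor\frac{\log d}{2C_1}\Big\rfloor,\qquad \delta=\tfrac13(Te^m)^{-C_1},$$
and take $L$ from Lemma 2. Its degree is at most $CT^{4+C_1}\sqrt d$. This is at most $d$ when $d\ge T^{10+2C_1}$ and $T$ is large. In the stated range we also have $1\le m\le T$.

Fix $x\in I\setminus G$ and an integer $j\le m$ with $j<\tau(x)$. By Lemma 1, applied at each point of the trajectory, the states $x,\Phi_1(x),\dots,\Phi_j(x)$ have mutual distances greater than $2\delta$. Hence
$$\Pr[\tau_{L,1}(x)>j]\le\frac2{j+1}.$$
For $j\ge\tau(x)$ this probability is zero. Integrating the tail gives
$$\mathbb E\,\tau_{L,1}(x)\le\sum_{j=0}^{m-1}\frac2{j+1}+\frac{2\tau(x)}{m+1}.$$
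Integration over $x$ proves the proposition. $\square$

## E Proof of Proposition 3

**1. The upper bound.** If $\tau(x)>h$, then $\Phi_h(x)\ne x$, since otherwise $x$ would never reach $G$. By Fubini's theorem, there is a linear $L$ with $L(\Phi_h(x))\ne L(x)$ for almost every such $x$.

At each of these states, one of $L$ and $-L$ decreases at the first step. So
$$\tau_{L,h}+\tau_{-L,h}\le\tau+h$$
almost everywhere on $\{\tau>h\}$. The inequality is immediate on $\{\tau\le h\}$. Integrate it and take the better of the two signs.

**2. The example.** Fix a small $\eta>0$, and choose two smooth functions of period $1$.

- The function $\sigma$ has values in $[-1,1]$ and $\sigma(0)=0$. It is $1$ on $[\eta,1/2-\eta]$ and $-1$ on $[1/2+\eta,1-\eta]$.
- The function $w$ has values in $[0,1]$. It is $1$ within distance $2\eta$ of $\frac12\mathbb Z$, and $0$ at distance at least $3\eta$.

Let $M=\lceil T^{3/(4k)}\rceil$, and take $\chi_0$ from Appendix A. Let the last two coordinates $(\xi,y)$ obey
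$$\dot\xi=\frac{\sigma(M\xi)}{MT},\qquad \dot y=\frac{3\,w(M\xi)\,\chi_0(y)}{\eta T},$$
and keep the other coordinates constant. Assumption (I) holds for large $T$ because $M^k/T\to0$. Assumption (II) holds as in Appendix A.

Let $\zeta\in[0,1)$ be the initial fractional part of $M\xi$. Within time $T|\zeta-1/2|$, the quantity $M\xi$ comes within $\eta$ of $\frac12\mathbb Z$. Then $w=1$ for a further time $\eta T$, which takes any $y>-1$ to at least $2$. This proves (III) and gives
$$\ell_{\rm full}\le(1/4+\eta)T .$$

Now fix all coordinates except $\xi$, with $y<1$. A function of order $d$ is monotone in $\xi$ on all but at most $d^2$ of the $M$ cells of $[0,1]$.

On a cell where it is nondecreasing, a state with $\zeta\in[3\eta,1/2-3\eta]$ moves to the right with constant $y$ for a time $T(1/2-3\eta-\zeta)$. During this time it neither descends nor reaches $G$. On a cell where the function is nonincreasing, the same holds in the other half of the cell. Hence, for every $h$,
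$$\ell_h(L)\ge\Big(1-\frac{d^2}M\Big)\frac{(1/2-6\eta)^2}{2}\,T .$$

Since $d^2/M\to0$, choosing $\eta$ small gives the required ratio. It also gives $\ell_{\rm full}\ge\ell_h(L)\ge T/10$. $\square$

## F Proof of Proposition 4

**1. A bound on the speed.** By (I), we have $\|\Phi_1(x)-x\|\le e^\Lambda\|f(x)\|$. Lemma 1 therefore gives a number $\omega=T^{-C}\le1$ such that $\|f(x)\|\ge\omega$ whenever $x\in I$ and $\tau(x)>1$. Put $\delta=\omega^2T^{-9}$, and assume $T\ge\Lambda$.

**2. Few steps produce a close return.** Fix $x\in I$ and integers $0\le i<j\le T$, and let
$$D(h)=\Phi_{jh}(x)-\Phi_{ih}(x).$$
Call $h\in[1,2]$ *bad* if $jh<\tau(x)$ and $\|D(h)\|\le2\delta$. We have
$$D'(h)=(j-i)f(\Phi_{ih}x)+j\big[f(\Phi_{jh}x)-f(\Phi_{ih}x)\big].$$
At a bad step, $\tau(\Phi_{ih}x)>1$, and so
$$\|D'(h)\|\ge\omega-2T^2\delta\ge\omega/2 .$$
For all $h$ we also have $\|D''(h)\|\le2\Lambda^2T^2\le2T^4$.

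Suppose $h$ and $h'$ are both bad and $|h-h'|\le\omega/(4T^4)$. Taylor's formula gives
$$4\delta\ge\|D(h)-D(h')\|\ge\tfrac{\omega}4|h-h'| .$$
Cover $[1,2]$ by at most $5T^4/\omega$ intervals of length $\omega/(4T^4)$. In each, the bad steps form a set of diameter at most $16\delta/\omega$. Their total measure is thus at most $80T^4\delta/\omega^2$.

There are at most $T^2$ pairs $(i,j)$. So the steps that are bad for some pair have measure at most $80T^{-3}\le T^{-2}$.

**3. The mean.** By Fubini's theorem and Markov's inequality, all $h$ outside a set of measure at most $1/T$ have the following property: the states for which $h$ is bad for some pair have $\mu$-measure at most $1/T$. These states contribute at most $1$ to the mean length.

Take $L$ from Lemma 2, which has degree at most $T^C$. For every other state $x$ and every integer $j\le T$,
$$\Pr[\tau_{L,h}(x)>jh]\le\frac2{j+1}.$$
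Hence $\mathbb E\,\ell_h(L)\le1+h\sum_{0\le j\le T}2/(j+1)\le C\log T$. $\square$

## G Proof of Proposition 5

The idea is to block trajectories at a fixed time $u$ before they reach the goal, and then integrate over $u$.

**1. Counting visits.** For $0<u<T$, let $\Sigma_u=\{x\in\mathbb R^n:\tau(x)=u\}$ and $m(u)=\mu\{\tau>u\}$. Let $N_u$ be the number of visits to $\Sigma_u$ during a run of the test on $f$.

On each time interval that a simulation spends outside $G$, the value of $\tau$ is either infinite or decreases at unit rate. Therefore the total simulation time is at least
$$\int_0^T N_u\,du. \tag{5}$$

**2. Faulty systems.** Fix $u$ with $m(u)>\varepsilon$, and choose $q$ with $\varepsilon/m(u)<q<1$. Map each $x\in I$ with $\tau(x)>u$ to
$$\pi(x)=\Phi_{\tau(x)-u}(x)\in\Sigma_u .$$
The image $\mu_u$ of $\mu$ has total mass $m(u)$. It has no atoms, because a single trajectory has volume zero when $n\ge2$.

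For $\eta>0$, we can thus choose finitely many disjoint compact subsets of $\Sigma_u$, each of mass at most $\eta$, with total mass at least $m(u)-\eta$. Select each independently with probability $q$, and let $Y$ be the union of those selected.

The variable $\mu_u(Y)$ has mean at least $q(m(u)-\eta)$ and variance at most $\eta$. Hence $\Pr[\mu_u(Y)\ge\varepsilon]\to1$ as $\eta\to0$.

Fix a realization with $\mu_u(Y)\ge\varepsilon$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, zero on $Y$, and one outside the $r$-neighbourhood of $Y$. Trajectories of $\chi f$ follow those of $f$ but cannot pass through $Y$. So no state in $\pi^{-1}(Y)$ reaches $G$, and the test accepts $\chi f$ with probability at most $\alpha$.

Run the test on $f$ and on $\chi f$ with the same random choices. If the run on $f$ stays farther than $r$ from $Y$, the two runs agree and both accept. A run visits a compact set of states. Letting $r\to0$, we conclude that the run on $f$ avoids $Y$ with probability at most $\alpha$.

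**3. The bound.** A run meets at most $N_u$ of the chosen compact sets. Given the run, it therefore avoids the random set $Y$ with probability at least $(1-q)^{N_u}$. Averaging over $Y$ and letting $\eta\to0$ gives
$$\mathbb E(1-q)^{N_u}\le\alpha .$$
Jensen's inequality and $-\log(1-q)\le q/(1-q)$ yield $\mathbb E N_u\ge(1/q-1)\log(1/\alpha)$. Letting $q$ decrease to $\varepsilon/m(u)$,
$$\mathbb E N_u\ge\Big(\frac{m(u)}\varepsilon-1\Big)\log\frac1\alpha .$$
This inequality is trivial when $m(u)\le\varepsilon$. Integrating it over $(0,T)$, and using (5) together with $\int_0^Tm(u)\,du=\ell_{\rm full}$, proves the proposition. $\square$
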